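# A Short Proof That Taylor Interactions Unify Fourteen Attribution Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attribution methods explain a deep neural network (DNN) by scoring its input variables. Deng et al. showed that fourteen such methods are weighted sums of Taylor independent effects and Taylor interaction effects, and derived the weights through a series of method-specific expansions. We give a short, self-contained proof of all fourteen formulas. Its only lemma integrates a partial derivative along the diagonal of a face of the unit cube in two ways. One evaluation gives the Taylor weights, and the other gives the proportional rule used in back-propagation. In particular, the formula for LRP-$\alpha\beta$, which had the longest derivation, follows by adding and subtracting one value of the neuron. No multinomial expansion or binomial identity is needed.

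## 1 Introduction

The prediction of a DNN is hard to trace back to its input. Attribution methods address this difficulty by giving each input variable a score. Some take gradients, some mask variables, and others pass scores backwards through the layers, so their definitions are difficult to compare.

Deng et al. [1] put fourteen methods on a common footing. Their main theorem says that each method distributes the terms of a Taylor expansion among the input variables, and it specifies the weights. Their proof calculates these weights family by family. We show that most of those calculations can be removed (Table 1).

| Methods | Proof in [1] | Proof here |
|---|---|---|
| LRP-$\alpha\beta$, Deep Taylor | four multinomial expansions, matched term by term | Lemma 1, once |
| DeepLIFT RevealCancel | three expansions, then the Rescale result within each sign class | Lemma 1, twice |
| Integrated and Expected Gradients, DeepLIFT Rescale | re-indexing of multinomial coefficients, and a separate reduction for Rescale | Lemma 1, once |
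| Occlusion-1, Occlusion-patch, Prediction Difference | two analyses with four cases each | one subtraction |
| Shapley value, Deep SHAP | binomial sums and the hockey-stick identity | classical random ordering |
| LRP-$\epsilon$ | cited | known induction, included |
| Gradient×Input, Grad-CAM | from the definitions | the same |

*Table 1. The two proofs compared.*

As a toy example, consider a neuron with two excitatory inputs and one inhibitory input. Deep Taylor divides the output change between the excitatory inputs in proportion to their sizes. Now produce that change in two stages: switch on the inhibitory input, and then raise the excitatory inputs together. The first stage produces exactly the Taylor terms of the inhibitory input. In the second stage, proportional division is the same as integrating the gradient, which on a Taylor term means integrating a single power. The two stages give the two kinds of weights in the Deep Taylor formula.

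This paper makes two contributions.

- We express the proportional back-propagation rules through integrals along face diagonals, which removes the coefficient calculations from their analysis.
- We obtain a short, complete proof of the fourteen formulas (Theorems 2–15 of [1]), with their implicit assumptions made explicit.

## 2 Related work

### 2.1 Existing attribution methods

**Gradient-based methods** include Gradient×Input [3], Grad-CAM [4], Integrated Gradients [5] and Expected Gradients [6].

**Perturbation-based methods** include Occlusion-1 and Occlusion-patch [7], Prediction Difference [8] and the Shapley value [9, 10].

**Back-propagation methods** include LRP-$\epsilon$ and LRP-$\alpha\beta$ [11], Deep Taylor [12], DeepLIFT Rescale and RevealCancel [13], and Deep SHAP [10].

We use every method in the form analyzed in [1].

### 2.2 Understanding and unifying attribution methods

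The formulas proved here are due to Deng et al. [1], following their earlier work [2]. We know of no proof of all fourteen outside that line of work. A recent survey [24] collects other relations among attribution methods.

Several of our ingredients are known. Integration along a diagonal goes back to Owen [17] and to Aumann and Shapley [16], and general path methods appear in [5]. Proportionality for functions of a sum is standard in cost sharing [18]. Lundstrom and Razaviyayn [19, 20] study gradient-based methods through their action on monomials, and their work is closest to ours in technique. The main-diagonal case of Lemma 1 is contained in [1] and [20]. Fanale [23] integrates multilinear terms along face diagonals that start at the baseline.

The random-order argument for the Shapley value is classical [9, 22]. RevealCancel is interpreted as a two-group Shapley value in [13, 21]. The LRP-$\epsilon$ identity is from [3, 15], and our induction follows Ancona et al. [14].

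We claim none of these arguments as new. The simplification comes from letting the diagonal start at *any* vertex of the cube, and from splitting LRP-$\alpha\beta$ at the vertex where only the inputs of the opposite sign are present. The rules that separate signs then need no calculation beyond the one for Integrated Gradients. No result cited in this section is assumed in the proofs.

## 3 Unifying attribution methods

Fix a model $f:\mathbb R^n\to\mathbb R$, an input $x$ and a baseline $b$, and let $N=\{1,\dots,n\}$. The score of variable $i$ is $a_i$. For a vector $c$ and a set $G\subseteq N$, write $c(G)=\sum_{j\in G}c_j$. The indicator vector of $G$ is $\mathbf 1_G$.

### 3.1 Taylor interaction effects as coefficients on a cube

**Taylor effects.** For smooth $f$ and a degree vector $\kappa\in\{0,1,2,\dots\}^n$, put

$$
I(\kappa)=\frac{\partial^\kappa f(b)}{\kappa_1!\cdots\kappa_n!}\,(x-b)^\kappa,
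\qquad S_\kappa=\{j:\kappa_j>0\}.
$$

The term $I(\kappa)$ is an *independent effect* if $|S_\kappa|=1$, in which case it is also written $\phi(\kappa)$. It is an *interaction effect* if $|S_\kappa|>1$.

**The cube.** Define

$$
F(t)=f\bigl(b_1+t_1(x_1-b_1),\dots,b_n+t_n(x_n-b_n)\bigr),
\qquad v(T)=F(\mathbf 1_T).
$$

Thus $v(T)$ is the output when the variables outside $T$ are masked. The proofs in [1] identify the model with its Taylor series and rearrange that series freely. We write this assumption out:

$$
\sum_\kappa |I(\kappa)|<\infty,
\qquad
F(t)=\sum_\kappa I(\kappa)\,t^\kappa\quad\text{for }t\in[0,1]^n. \tag{1}
$$

It is in force throughout, except in Theorem 1 and the remark ending Appendix B.

For real-analytic models, such as polynomials and sigmoid or softplus networks, (1) asks only that the unordered sum of the effects exist. Indeed, $F$ and the series are then analytic on $(-1,1)^n$, equal near $0$, and continuous on $[-1,1]^n$, so they coincide. Some convergence assumption is unavoidable. For $f(x)=\log(1+e^x)$ and $b=0$, the series diverges when $|x|>\pi$.

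Setting $t=\mathbf 1_T$ in (1) gives

$$
v(T)=\sum_{\kappa:\ S_\kappa\subseteq T} I(\kappa). \tag{2}
$$

### 3.2 Connection with the Harsanyi dividend

Let $J(S)=\sum_{\kappa:\,S_\kappa=S}I(\kappa)$ be the *generic effect* of $S$. Equation (2) reads $v(T)=\sum_{S\subseteq T}J(S)$. Taking $T=N$ decomposes the output, and Möbius inversion identifies $J(S)$ with the Harsanyi dividend $\sum_{T\subseteq S}(-1)^{|S\setminus T|}v(T)$. These statements are Proposition 1 and Theorem 1 of [1].

### 3.3 Rewriting attributions as weighted sums of effects

Our goal is to write each score as

$$
a_i=\sum_{\kappa\ne0}w_{i,\kappa}\,I(\kappa) \tag{3}
$$

with the weights found in [1].

Let $P,G\subseteq N$ be disjoint, and let $i\in G$. Hold the variables in $P$ at their input values, move those in $G$ together from baseline to input, and leave the others masked. During this move, variable $i$ receives the credit

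$$
M_i(P,G)=\int_0^1 \partial_iF(\mathbf 1_P+\tau\mathbf 1_G)\,d\tau .
$$

**Lemma 1.** *(Proof in Appendix A) We have*

$$
M_i(P,G)=\sum_{\kappa:\ i\in S_\kappa\subseteq P\cup G}\frac{\kappa_i}{\kappa(G)}\,I(\kappa). \tag{4}
$$

*If $F(t)=\sigma(u+\sum_j z_jt_j)$ with $\sigma\in C^1$ and $z(G)\ne0$, then also*

$$
M_i(P,G)=\frac{z_i}{z(G)}\,\bigl[v(P\cup G)-v(P)\bigr]. \tag{5}
$$

For a neuron, therefore, dividing an output change in proportion to the *inputs* $z_i$ is the same as dividing each Taylor term in proportion to the *degrees* $\kappa_i$.

### 3.4 Unifying the fourteen methods

Theorems 1–4 together form the main theorem of [1]. A fraction whose numerator is $\kappa_i=0$ is read as zero.

**Gradient×Input, Grad-CAM and LRP-$\epsilon$.** For these first-order methods, [1] expands $f(0)$ about $x$ and reverses the signs, so as to decompose $f(x)-f(0)$. We denote the resulting effect for the unit degree vector $e_i$ by

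$$
\phi_f(e_i)=-\partial_if(x)\,(0-x_i).
$$

Gradient×Input is defined by $a_i=x_i\,\partial_if(x)$.

Grad-CAM treats the activations $A^k_p$, with channel $k$ and location $p$, as variables. Let $\gamma_k$ be the mean over $p$ of $\partial f/\partial A^k_p$. Before summing over channels and applying its final ReLU, Grad-CAM gives $A^k_p$ the score $\gamma_kA^k_p$. As in [1], its effects are those of the explanatory model $g(A)=\sum_{k,p}\gamma_kA^k_p$, with the $\gamma_k$ held fixed.

For LRP-$\epsilon$, consider a network with

$$
u^{(l)}_j=\sum_iW^{(l)}_{ij}x^{(l-1)}_i+s^{(l)}_j,
\qquad x^{(l)}_j=\operatorname{ReLU}(u^{(l)}_j).
$$

The output unit $x^{(L)}=f(x)$ may instead be linear with a nonzero value. Gradients use the convention $\operatorname{ReLU}'(0)=0$. Starting from $a^{(L)}=f(x)$, the method computes $a=a^{(0)}$ by

$$
a^{(l-1)}_i=\sum_j\frac{W^{(l)}_{ij}x^{(l-1)}_i}{u^{(l)}_j\pm\epsilon}\,a^{(l)}_j, \tag{6}
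$$

where the sign is $+$ exactly when $u^{(l)}_j\ge0$.

**Theorem 1.** *(Proof in Appendix B) Gradient×Input gives $a_i=\phi_f(e_i)$. Grad-CAM gives $a_i=\phi_g(e_i)$ for $i=(k,p)$. On a ReLU network, LRP-$\epsilon$ gives $a_i=\phi_f(e_i)$ in the limit $\epsilon\downarrow0$.*

These are Theorems 2, 6 and 10 of [1]. Each method puts weight one on a single independent effect. The stabilizer $\epsilon$ is neglected in [1], and the limit is necessary: for $f=\operatorname{ReLU}$ and $x=1$, the score is $1/(1+\epsilon)$.

**Occlusion, Prediction Difference and the Shapley value.** Occlusion-patch sets $a_i=v(N)-v(N\setminus B)$, where $B$ is the patch containing $i$. Occlusion-1 is the case $B=\{i\}$. Prediction Difference averages Occlusion-1 over random baselines $b=(c,\dots,c)$. The Shapley value is

$$
\mathrm{Sh}_i=\sum_{T\subseteq N\setminus\{i\}}\frac{|T|!\,(n-1-|T|)!}{n!}\,\bigl[v(T\cup\{i\})-v(T)\bigr].
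$$

Whenever $b$ is random, (1) is understood to hold almost surely, and the expectation defining the score is assumed to exist.

**Theorem 2.** *(Proof in Appendix B) Equation (3) holds with*

$$
w_{i,\kappa}=
\begin{cases}
\mathbb 1[i\in S_\kappa] & \text{for Occlusion-1},\\
\mathbb 1[S_\kappa\cap B\ne\emptyset] & \text{for Occlusion-patch},\\
\mathbb 1[i\in S_\kappa]/|S_\kappa| & \text{for the Shapley value}.
\end{cases}
$$

*Prediction Difference is the expectation over $b$ of (3) with the Occlusion-1 weights.*

These are Theorems 3–5 and 9 of [1]. Occlusion-1 gives a whole effect to every participant, whereas the Shapley value shares it equally.

**Integrated Gradients and Expected Gradients.** Integrated Gradients sets

$$
a_i=(x_i-b_i)\int_0^1\partial_if\bigl(b+\tau(x-b)\bigr)\,d\tau.
$$

Expected Gradients averages this score over $b$.

**Theorem 3.** *(Proof in Appendix B) Integrated Gradients satisfies (3) with $w_{i,\kappa}=\kappa_i/\kappa(N)$. Expected Gradients is the expectation over $b$ of the same sum.*

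These are Theorems 7 and 8 of [1].

**The five remaining back-propagation methods.** As in [1], these are analyzed at one neuron $f(x)=\sigma(\sum_jW_jx_j+s)$ with smooth $\sigma$, which distributes the amount $\Delta=v(N)-v(\emptyset)$. Here

$$
F(t)=\sigma\Bigl(u+\sum_jz_jt_j\Bigr),
\qquad z_j=W_j(x_j-b_j),
\qquad u=\sum_jW_jb_j+s.
$$

Let $N^+=\{j:z_j>0\}$ and $N^-=N\setminus N^+$. Given $i$, let $G$ be the class containing $i$ and $\bar G$ the other class. The rules below are considered wherever their denominators are nonzero.

- *DeepLIFT Rescale:* $a_i=\dfrac{z_i}{z(N)}\,\Delta$.
- *Deep SHAP:* $a_i=\dfrac{\mathrm{Sh}_i}{\sum_j\mathrm{Sh}_j}\,\Delta$.
- *LRP-$\alpha\beta$:* $b=0$ and $a_i=\lambda\,\dfrac{z_i}{z(G)}\,\Delta$, where $\lambda=\alpha$ on $N^+$ and $\lambda=\beta$ on $N^-$.
- *Deep Taylor:* the case $\alpha=1$, $\beta=0$, with $a_i=0$ on $N^-$.
- *DeepLIFT RevealCancel:* $a_i=\dfrac{z_i}{z(G)}\,\dfrac{\Delta_G}{\Delta_G+\Delta_{\bar G}}\,\Delta$, where $\Delta_G=\frac12[v(G)-v(\emptyset)]+\frac12[v(N)-v(\bar G)]$ and $\Delta_{\bar G}$ is defined symmetrically.

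**Theorem 4.** *(Proof in Appendix B) All five rules satisfy (3). DeepLIFT Rescale has the weights of Integrated Gradients, and Deep SHAP has those of the Shapley value. For LRP-$\alpha\beta$ and Deep Taylor,*

$$
w_{i,\kappa}=
\begin{cases}
\lambda\,\kappa_i/\kappa(G) & \text{if } S_\kappa\not\subseteq\bar G,\\
\lambda\,z_i/z(G) & \text{if } S_\kappa\subseteq\bar G.
\end{cases} \tag{7}
$$

*For DeepLIFT RevealCancel,*

$$
w_{i,\kappa}=
\begin{cases}
\kappa_i/\kappa(G) & \text{if } S_\kappa\subseteq G,\\
\tfrac12\,\kappa_i/\kappa(G) & \text{if } S_\kappa\not\subseteq G.
\end{cases} \tag{8}
$$

These are Theorems 11–15 of [1]. To recover the notation used there, list separately the terms with $S_\kappa=\{i\}$, for which every degree ratio above equals one.

**Generic effects.** Grouping (3) by support gives the coarser form $a_i=\sum_{S\neq\emptyset}w_{i,S}J(S)$ of [1], where

$$
w_{i,S}=\frac1{J(S)}\sum_{\kappa:\,S_\kappa=S}w_{i,\kappa}I(\kappa).
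$$

Here, as in [1], this form presupposes that the sum on the right vanishes whenever $J(S)$ does. That can fail. For $f=x_1^2x_2-x_1x_2^2$, $b=0$ and $x=(1,1)$, every $J(S)$ is zero, while Integrated Gradients gives $(1/3,-1/3)$. Equation (3) needs no such condition.

### 3.5 Verification on an example

Take $\sigma(y)=y^3$, $u=0$ and $z=(1,2,-1)$. The effects involving variable 1 have degree vectors $300,210,120,201,102,111$ and values $1,6,12,-3,3,-12$. The only nonzero effect supported in $N^-$ is $I(003)=-1$. Table 2 computes $a_1$ in both ways.

| Method | From the definition | From (3) |
|---|---|---|
| Occlusion-1 | $8-1=7$ | $1+6+12-3+3-12$ |
| Shapley value | $\frac13+\frac{19}6+\frac16+\frac73=6$ | $1+3+6-\frac32+\frac32-4$ |
| Rescale | $\frac12\cdot8=4$ | $1+4+4-2+1-4$ |
| Deep Taylor | $\frac13\cdot8=\frac83$ | $1+4+4-3+3-6-\frac13$ |
| RevealCancel | $\frac13\cdot\frac{27+9}2=6$ | $1+4+4-\frac32+\frac32-3$ |

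*Table 2. The two columns agree exactly.*

## 4 Evaluating attribution methods

Deng et al. propose three principles for a faithful method. It should leave little of the expansion unexplained, give an effect only to its participants, and allocate each effect completely. The last two principles require that $w_{i,\kappa}=0$ for $i\notin S_\kappa$ and that $\sum_iw_{i,\kappa}=1$.

Their conclusions can be read from the weights.

- The three methods of Theorem 1 discard every term above first order.
- Occlusion-1 and Prediction Difference count an effect $|S_\kappa|$ times. Occlusion-patch also overcounts, and it credits nonparticipants in the same patch.
- LRP-$\alpha\beta$ and Deep Taylor have weights summing to $\alpha+\beta$ when both $z(N^+)$ and $z(N^-)$ are nonzero. They credit nonparticipants through the second line of (7).
- The other six methods satisfy all three principles.

Equation (9) below explains the third item. The amount $v(\bar G)-v(\emptyset)$ is produced before any variable in $G$ has moved, yet the rule shares it among those variables.

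## 5 Conclusion

Three of the fourteen methods select a first-order Taylor term. The other eleven are combinations of values at vertices of a cube and integrals along diagonals of its faces. Their weights follow by evaluating a monomial at a vertex or integrating it along a diagonal.

## Appendix A

**Proof of Lemma 1.** Let $0<\tau<1$. With the other coordinates fixed in $[0,1]$, the series (1) is a power series in $t_i$ with absolutely summable coefficients. It can therefore be differentiated termwise at $t_i=\tau$.

At $t=\mathbf 1_P+\tau\mathbf 1_G$, the derivative $\partial_it^\kappa$ is zero unless $i\in S_\kappa\subseteq P\cup G$. In that case it equals $\kappa_i\tau^{\kappa(G)-1}\ge0$, and

$$
\int_0^1\kappa_i\,\tau^{\kappa(G)-1}\,d\tau=\frac{\kappa_i}{\kappa(G)}\le1 .
$$

Since $\sum_\kappa|I(\kappa)|<\infty$, Fubini's theorem allows termwise integration. This proves (4).

For a neuron, the integrand is

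$$
z_i\,\sigma'\bigl(u+z(P)+\tau z(G)\bigr)=\frac{z_i}{z(G)}\,\frac{d}{d\tau}F(\mathbf 1_P+\tau\mathbf 1_G).
$$

Integrating gives (5). ∎

## Appendix B

**Proof of Theorem 1.** By definition, $\phi_f(e_i)=x_i\,\partial_if(x)$ and $\phi_g(e_{(k,p)})=\gamma_kA^k_p$. These are the first two claims.

For LRP-$\epsilon$, downward induction in (6) gives $a^{(l)}_j=x^{(l)}_jr^{(l)}_j$, where

$$
r^{(L)}=1,\qquad
r^{(l-1)}_i=\sum_jW^{(l)}_{ij}\,\frac{x^{(l)}_j}{u^{(l)}_j\pm\epsilon}\,r^{(l)}_j .
$$

As $\epsilon\downarrow0$, the fraction tends to $1$ at an active ReLU or a nonzero linear output, and it is $0$ at every other ReLU. These values are the derivatives of the activations. The limiting recursion is thus the chain rule, so $a_i\to x_i\,\partial_if(x)$. ∎

**Proof of Theorem 2.** By (2), the difference $v(N)-v(N\setminus B)$ consists of the effects whose support meets $B$. This proves both occlusion formulas. Taking expectations gives Prediction Difference.

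Order $N$ uniformly at random, and let $P$ be the set of predecessors of $i$. For $T\subseteq N\setminus\{i\}$, exactly $|T|!\,(n-1-|T|)!$ orders have $P=T$. Hence $\mathrm{Sh}_i=\mathbb E[v(P\cup\{i\})-v(P)]$. By (2), the effect $I(\kappa)$ occurs in this difference exactly when $i$ is the last member of $S_\kappa$. That event has probability $\mathbb 1[i\in S_\kappa]/|S_\kappa|$. ∎

**Proof of Theorem 3.** By the chain rule, Integrated Gradients equals $M_i(\emptyset,N)$, so (4) applies. Taking expectations gives Expected Gradients. ∎

**Proof of Theorem 4.**

*DeepLIFT Rescale.* By (5), $a_i=M_i(\emptyset,N)$, so (4) applies.

*Deep SHAP.* The Shapley weights of each effect sum to one. Hence $\sum_j\mathrm{Sh}_j=\Delta$ by (2), and $a_i=\mathrm{Sh}_i$.

*LRP-$\alpha\beta$ and Deep Taylor.* Write $\Delta=[v(N)-v(\bar G)]+[v(\bar G)-v(\emptyset)]$. By (5),

$$
a_i=\lambda\,M_i(\bar G,G)+\lambda\,\frac{z_i}{z(G)}\,\bigl[v(\bar G)-v(\emptyset)\bigr]. \tag{9}
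$$

By (4), the first term gives the first line of (7). By (2), the second term gives the second line.

*DeepLIFT RevealCancel.* Since $\Delta_G+\Delta_{\bar G}=\Delta$, equation (5) gives

$$
a_i=\frac{z_i}{z(G)}\,\Delta_G=\tfrac12M_i(\emptyset,G)+\tfrac12M_i(\bar G,G).
$$

By (4), the second term gives every effect the weight $\frac12\kappa_i/\kappa(G)$. The first adds the same weight exactly when $S_\kappa\subseteq G$. This is (8). ∎

**Remark (finite expansions).** The proofs also give a statement that needs no convergence assumption. They write each fixed-baseline score in Theorems 2–4 as $L_i(F)$, where $L_i$ is a finite linear combination of vertex values and integrals $M_i$. This step does not use (1). With the coefficients of $L_i$ held fixed, (2) and (4) applied to monomials give $L_i(1)=0$ and $L_i(t^\kappa)=w_{i,\kappa}$.

Thus, if the model (or the activation $\sigma$) is only of class $C^K$ with $K\ge1$, and $R_K$ is the order-$K$ Taylor remainder of $F$ at $0$, then

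$$
a_i=\sum_{1\le\kappa(N)\le K}w_{i,\kappa}\,I(\kappa)+L_i(R_K).
$$
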